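# Worst-case regularization error of contracting bimodal Filippov systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a contracting bimodal Filippov system is followed by its regularization with a boundary layer of width $2\varepsilon$, over an infinite horizon and in the worst case over additive inputs. We assume globally Lipschitz modes, a uniformly regular switching manifold and a bounded jump that is not identically zero. For solutions of bounded speed, we determine the error of every such system, up to constant factors, by an explicit formula. The error is of first order if and only if the direction of the jump is Lipschitz. This always holds in Euclidean norms, even if the jump has zeros, and we characterize the norms with this property. For $C^{1,1}$ data the sharp order is $\varepsilon^{2/3}$ over all norms and $\varepsilon^{2/(4-p)}$ in $\ell_p$-norms, $1\le p\le2$. Without a bound on the speed, the sharp order in $\ell_p$-norms is $\varepsilon^{1-1/p}$, and for $p=1$ convergence can fail. At bounded speed, a layer that narrows with the jump restores first order in every norm.

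*Key words:* contraction theory, Filippov systems, regularization, matrix measures, error estimates

## 1 Introduction

A contracting system forgets its initial condition exponentially fast, so that its long-term response depends only on its input (Lohmiller and Slotine, 1998; Russo et al., 2010). Fiore, Hogan and di Bernardo (2016) extended this theory to systems that switch between two vector fields $f^+$ and $f^-$ across a manifold $\Sigma=\{H=0\}$. Their criterion asks that both modes be contracting and that the rank-1 matrix $(f^+-f^-)\nabla H$ have zero matrix measure on $\Sigma$. Any norm may be used. A Euclidean norm allows only one direction for the jump $f^+-f^-$ at each point, whereas the $\ell_1$-norm can allow a whole cone.

That criterion, like its multi-modal extension by Liu et al. (2025), is derived through the regularization of Sotomayor and Teixeira (1996). The link is an $O(\varepsilon)$ estimate for the distance between regularized and Filippov solutions, stated for unforced systems whose two modes are never simultaneously tangent to $\Sigma$ (Fiore et al., 2016, Lemma 2). The contraction conditions do not imply this hypothesis, and an input can destroy it at any zero of the jump. Since boundary layers are also used to implement and simulate switching laws, it is natural to ask: *how accurate is the regularization under the contraction conditions alone, and does the answer depend on the norm?*

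Several estimates are available. Utkin (1992, Ch. 2) proves a first-order bound on finite intervals for motion inside the layer, when the jump is uniformly transversal to $\Sigma$. See Bonet et al. (2017) for hysteresis and Zolezzi (2005) for qualitative results. Near a tangency, Bonet-Revés and Seara (2016) find fractional powers of $\varepsilon$ in transition maps, which are a different quantity from the error studied here. Without transversality, monotonicity or a Euclidean one-sided Lipschitz condition gives order $1/2$ (Brezis, 1973; Donchev and Farkhi, 1998). First order is known under a stronger, coordinatewise condition (Lempio and Veliov, 1998; Baier and Farkhi, 2023). It is also known for subgradient fields with finitely many constant pieces, through a sensitivity bound that fails for general convex potentials (Sharifnassab and Golestani, 2019). To our knowledge, matching upper and lower bounds for each individual system have not been obtained.

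In this paper we give such bounds, under the uniform regularity assumptions of Section 2.2. Let $g=(f^+-f^-)/2$ and $\nu=-g/|g|$. We show that the worst error, over all times and all additive inputs that keep the speed of the solution bounded by a fixed $M\ge1$, is comparable to
$$
\varepsilon+\sup_{a,b}\ |\nu(a)-\nu(b)|\,\min\Big\{|g(a)|,\ |g(b)|,\ \frac{\varepsilon}{|a-b|}\Big\}.
$$
Here $a$ and $b$ range over the points of $\Sigma$ where $g\ne0$.

The mechanism is as follows. The regularized state is offset by $O(\varepsilon)$ along the jump. When the direction of the jump turns, part of this offset becomes a displacement along $\Sigma$, and an oscillating motion accumulates these displacements.

For bimodal systems contracting in a Euclidean norm, the formula improves the order $1/2$ to $1$ with no transversality assumption. In dimension at least three, every norm that allows two jump directions for the same normal has a real-analytic contracting system of exact order $2/3$. Thus the extra freedom offered by non-Euclidean norms costs accuracy.

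## 2 Mathematical preliminaries and background

### 2.1 Matrix measures

Fix a norm $|\cdot|$ on $\mathbb R^n$, $n\ge2$, with dual norm $|\cdot|_*$ on row vectors and induced matrix norm $\|\cdot\|$. Its matrix measure is
$$
\mu(A)=\lim_{h\to0^+}\frac{\|I+hA\|-1}{h}.
$$
It is subadditive and positively homogeneous, it is nonnegative on singular matrices, and $\|e^{tA}\|\le e^{t\mu(A)}$ for $t\ge0$ (Vidyasagar, 2002).

A row vector $j$ is *norming* for $\delta\neq0$ if $|j|_*=1$ and $j\delta=|\delta|$. In that case $jA\delta\le\mu(A)|\delta|$. For unit vectors $\nu,\nu'$ and numbers $s,t\ge0$, the triangle inequality gives $|s-t|\le|s\nu-t\nu'|$, and hence
$$
\max\{s,t\}\,|\nu-\nu'|\le2\,|s\nu-t\nu'|.\tag{1}
$$

We call a pair $(\nu,\ell)$ with $|\nu|=|\ell|_*=1$ *admissible* if $\mu(-\nu\ell)=0$.

**Lemma 1.** *A pair $(\nu,\ell)$ with $|\nu|=|\ell|_*=1$ is admissible if and only if $\ell\nu>0$ and the projection $P=I-\nu\ell/(\ell\nu)$ has norm one. In that case $\ell\nu\ge1/2$.*

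**Proof.** If the pair is admissible, then $\|e^{-t\nu\ell}\|\le1$ for $t\ge0$. This exponential is unbounded if $\ell\nu\le0$, and tends to $P$ otherwise. Hence $\ell\nu>0$, $\|P\|=1$ and $1/(\ell\nu)=\|I-P\|\le2$. Conversely, for small $h>0$ the matrix $I-h\nu\ell$ is a convex combination of $I$ and $P$. So $\mu(-\nu\ell)\le0$, and equality holds because $\nu\ell$ is singular. ∎

**Definition 1.** For $1<p\le2$, the norm is *$p$-smooth* if it is differentiable away from the origin and its gradient $J$ is $(p-1)$-Hölder on the unit sphere. Every norm is called *$1$-smooth*.

Weighted Euclidean norms are $2$-smooth, and weighted $\ell_p$-norms with $p<\infty$ are $\min\{p,2\}$-smooth. For a $p$-smooth norm with $p>1$, inequality (1) gives
$$
|J(\delta)-J(\delta')|_*\le C\big(|\delta-\delta'|/|\delta|\big)^{p-1},\qquad\delta,\delta'\ne0.\tag{2}
$$

**Lemma 2.** *In a $p$-smooth norm there is a constant $C$ such that any two admissible pairs satisfy $|\nu-\nu'|\le C|\ell-\ell'|_*^{\,p-1}$.*

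**Proof.** We may assume $p>1$ and $|\ell-\ell'|_*\le1/4$, so that $\ell\nu'>0$. Let $P,P'$ be the two projections, and put $\delta=P\nu'$ and $\delta'=P'\delta$. By (1), $|\nu-\nu'|\le2|\delta|$, so we may assume $\delta\neq0$. Since $\ell\delta=0$, we have $|\delta-\delta'|\le2|\ell-\ell'|_*|\delta|$.

From $|\delta|=|P(\delta+t\nu)|\le|\delta+t\nu|$ for all $t$, we get $J(\delta)\nu=0$. Likewise $J(\delta')\nu'=0$. Therefore
$$
|\delta|=J(\delta)\delta=J(\delta)\nu'=[J(\delta)-J(\delta')]\nu',
$$
and (2) concludes the proof. ∎

### 2.2 Contracting Filippov systems

Let $\Sigma=\{H=0\}$ and $\mathcal S^\pm=\{\pm H>0\}$, and write
$$
g=\tfrac12(f^+-f^-),\qquad F(x,\sigma)=\tfrac12\big(f^+(x)+f^-(x)\big)+\sigma g(x).
$$
For a locally bounded measurable input $u:[0,\infty)\to\mathbb R^n$, a *Filippov solution* is a locally Lipschitz function satisfying, almost everywhere,
$$
\dot x=F(x,\sigma)+u,\qquad\sigma(t)\in\operatorname{Sgn}H(x(t)).\tag{3}
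$$
Here $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=[-1,1]$. The following assumptions are in force throughout.

**Assumption 1 (regularity).** There is $L\ge1$ such that:

1. $f^\pm$ are $C^1$ and $L$-Lipschitz on $\mathbb R^n$, and $|g|\le L$ on $\Sigma$;
2. $H$ is $C^1$, both $H$ and $\nabla H$ are $L$-Lipschitz, and $|\nabla H|_*\ge1/L$ wherever $|H|\le1/L$.

Moreover, the set $\Sigma_*=\{a\in\Sigma:g(a)\ne0\}$ is not empty.

**Assumption 2 (the conditions of Fiore et al., 2016).** For some $c>0$,
$$
\mu\Big(\frac{\partial f^\pm}{\partial x}\Big)\le-c\ \text{ on }\bar{\mathcal S}^\pm,\qquad\mu(g\nabla H)=0\ \text{ on }\Sigma.
$$

For $a\in\Sigma_*$ we set
$$
\nu(a)=-\frac{g(a)}{|g(a)|},\qquad\ell(a)=\frac{\nabla H(a)}{|\nabla H(a)|_*}.
$$
This pair is admissible, and we denote its projection by $P_a$. The map $\ell$ is Lipschitz.

From now on $C$ and $\kappa$ denote positive constants that depend only on the system, the norm and the transition function introduced below. The same holds for the threshold implicit in "small $\varepsilon$". We write $\asymp$ for two-sided bounds with such constants.

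**Lemma 3.** *There is $r_0>0$ with the following properties.*

1. *If $|H(y)|\le r_0$, then $\operatorname{dist}(y,\Sigma)\le2L|H(y)|$.*
2. *If $a,b\in\Sigma$ and $0<d=|a-b|\le r_0$, there is a curve $\xi:[-r_0,r_0]\to\Sigma$ with $\xi(0)=a$, $\xi(d)=b$, $|\xi'|\le C$ and $\operatorname{Lip}\xi'\le C$.*

**Proof.** If $|H(y)|\le1/L$, there is a unit vector $e$ such that $\nabla H(x)e\ge1/(2L)$ for $|x-y|\le1/(2L^2)$. Moving from $y$ along $\pm e$ proves the first claim.

For the second, take $y=a$ and $w=(b-a)/d$. For $|s|\le r_0$, with $r_0$ small, the equation $H(a+sw+te)=0$ has a unique solution $t(s)$ in this ball, and $t(0)=t(d)=0$. Its derivative $t'=-(\nabla H\,w)/(\nabla H\,e)$ is bounded and Lipschitz. Put $\xi(s)=a+sw+t(s)e$. ∎

The next lemma is Theorem 6 of Fiore et al. (2016) with inputs added. We prove it directly, because the original argument passes through the estimate under study.

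**Lemma 4.** *For any points $x\ne z$ there is a norming $j$ for $z-x$ such that*
$$
j\,[F(z,\sigma')-F(x,\sigma)]\le-c|z-x|\tag{4}
$$
*for all $\sigma\in\operatorname{Sgn}H(x)$ and $\sigma'\in\operatorname{Sgn}H(z)$. Consequently, Filippov solutions $x,z$ with inputs $u,\tilde u$ satisfy*
$$
\frac{d}{dt}|z-x|\le-c|z-x|+|\tilde u-u|\quad\text{a.e.}\tag{5}
$$

**Proof.** Let $f=f^\pm$ on $\mathcal S^\pm$. Its distributional Jacobian consists of $\partial f^\pm/\partial x$ on $\mathcal S^\pm$ and a measure on $\Sigma$ with surface density $2g\nabla H/|\nabla H|_2$. By sublinearity of $\mu$, every mollification of $f$ has a Jacobian of measure at most $-c$. Integrating along the segment from $x$ to $z$ and removing the mollification gives (4) for $x,z\notin\Sigma$ and every norming $j$.

In general, let $\delta=z-x$. It suffices to treat $\sigma,\sigma'\in\{-1,1\}$. Choose $z_k\to z$ with $\operatorname{sgn}H(z_k)=\sigma'$ and $x_k=z_k-\delta\notin\Sigma$. We pass to the limit in (4) for the pairs $(x_k,z_k)$, distinguishing three cases.

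- If $x\notin\Sigma$, any norming $j$ will do.
- If $x\in\Sigma$ and $\nabla H(x)\delta\ne0$, first replace $x_k$ by $x_k+t_k\delta$, with $t_k\to0$ chosen so that $H$ has sign $\sigma$ there. This does not change the norming functionals.
- If $x\in\Sigma$ and $\nabla H(x)\delta=0$, choose a norming $j$ with $jg(x)=0$, so that $\sigma$ is irrelevant. When $g(x)\ne0$, such a functional is $j_0P_x$, for any norming $j_0$.

Finally, at almost every time with $z\ne x$, the derivative of $|z-x|$ equals $j(\dot z-\dot x)$ for every norming $j$, since $|z-x|-j(z-x)$ has a minimum at that time. This derivative vanishes almost everywhere on $\{z=x\}$. Hence (5) holds. ∎

Filippov solutions exist on $[0,\infty)$ (Filippov, 1988), and by (5) they are unique.

### 2.3 Regularization

Fix a *transition function* $\varphi$, that is, a nondecreasing Lipschitz function with $\varphi(s)=\operatorname{sgn}s$ for $|s|\ge1$ and $|\varphi|<1$ on $(-1,1)$. The regularized system is
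$$
\dot y=F\big(y,\varphi(H(y)/\varepsilon)\big)+u.\tag{6}
$$
More generally, an *$\varepsilon$-solution* is any solution of $\dot y=F(y,\lambda)+u$ in which $\lambda(t)\in[-1,1]$ is measurable and equals $\operatorname{sgn}H(y)$ whenever $|H(y)|>\varepsilon$. This covers (6), hysteresis, and errors of size $\varepsilon$ in the measurement of $H$.

**Definition 2.** For $1\le M\le\infty$, the *regularization error* $E(\varepsilon,M)$ is the supremum of $|y(t)-x(t)|$ over all $t\ge0$ and all solutions $x$ of (3) and $y$ of (6) that have the same input and initial state and satisfy $|\dot x|\le M$ a.e.

**Remark 1.** By (5), applied with a constant solution $z$, bounded inputs and bounded initial states give a uniform bound on $|x|$, and hence on $|\dot x|$. Conversely, the inputs constructed below satisfy $|u|\le M+\max|f^\pm|$, with the maximum taken over a short arc of $\Sigma$. If $\Sigma_*$ is bounded, and also in Examples 1 and 2, they are therefore bounded independently of $\varepsilon$.

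We will use the following estimate. If $x$ is a Filippov solution, $y$ is an $\varepsilon$-solution with the same input, and $\varepsilon\le r_0$, then
$$
|\dot y-\dot x|\le L|y-x|+|\lambda-\sigma|\,|g(x)|\le C(1+|y-x|).\tag{7}
$$
Indeed, if $\lambda\neq\sigma$, then either $|H(y)|\le\varepsilon$ or the segment from $x$ to $y$ meets $\Sigma$. In both cases $\operatorname{dist}(x,\Sigma)\le|y-x|+2L\varepsilon$.

## 3 The regularization error of contracting Filippov systems

This section contains the main results. Theorem 1 bounds the error from above, and Theorem 2 shows that every system attains the order of this bound. Both are stated in terms of
$$
\Omega(\varepsilon)=\sup_{a\ne b\in\Sigma_*}|\nu(a)-\nu(b)|\,\min\Big\{|g(a)|,\ |g(b)|,\ \frac{\varepsilon}{|a-b|}\Big\}.\tag{8}
$$
By (1), each term is at most $\min\{2L|a-b|,\,2\varepsilon/|a-b|\}$. Hence
$$
\Omega(\varepsilon)\le2\sqrt{L\varepsilon}.\tag{9}
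$$
The direction $\nu$ can vary arbitrarily fast near a zero of $g$. We first replace it by a Lipschitz field.

**Lemma 5.** *There is $B\ge1$, depending only on the norm, such that for each $\varepsilon>0$ some $v:\mathbb R^n\to\mathbb R^n$ satisfies*
$$
|v|\le B,\qquad\operatorname{Lip}v\le B\,\Omega(\varepsilon)/\varepsilon,\qquad|g|\,|v-\nu|\le B\,\Omega(\varepsilon)\ \text{ on }\Sigma_*.
$$

**Proof.** Choose $C_0$ with $|x_i|\le C_0|x|$ for all coordinates, and put $K=C_0\Omega(\varepsilon)$. By (8),
$$
|\nu_i(a)-\nu_i(b)|\le\frac K{|g(a)|}+\frac K{|g(b)|}+\frac K\varepsilon|a-b|.
$$
Adapting the extension formula of McShane (1934), define
$$
v_i(x)=\inf_{a\in\Sigma_*}\Big[\nu_i(a)+\frac K{|g(a)|}+\frac K\varepsilon|x-a|\Big].
$$
This function is $K/\varepsilon$-Lipschitz. For $b\in\Sigma_*$, the choice $a=b$ and the preceding inequality give $|v_i(b)-\nu_i(b)|\le K/|g(b)|$. Truncating $v_i$ to $[-C_0,C_0]$ preserves both properties. ∎

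**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon$ be small. If $x$ is a Filippov solution with $|\dot x|\le M$, and $y$ is an $\varepsilon$-solution with the same input and initial state, then*
$$
|y(t)-x(t)|\le C\big[\varepsilon+(1+M)\,\Omega(\varepsilon)\big],\qquad t\ge0.
$$
*If $\Omega(\varepsilon)=0$, the bound $C\varepsilon$ holds without any restriction on $\dot x$.*

**Proof.** We shift $y$ by $O(\varepsilon)$ along the field $v$ of Lemma 5, so that it becomes an exact Filippov solution for a nearby input. The shift plays the role of the integration by parts in Utkin (1992, Ch. 2), but does not require sliding.

Write $\Omega=\Omega(\varepsilon)$ and $\eta=\varepsilon+\Omega$, which is small by (9). Set
$$
q_0=5L\varepsilon,\qquad R=1+10L^2B,
$$
$$
\gamma(y)=\max\{|g(y)|-8L^2B\Omega-2L^2R\varepsilon,\ 0\}.
$$

*Step 1: estimates near $\Sigma$.* Let $|H(y)|\le R\varepsilon$, and choose $a\in\Sigma$ with $|y-a|\le2LR\varepsilon$. Then $g(y)=g(a)+O(\varepsilon)$, $\gamma(y)=|g(a)|+O(\eta)$ and $v(y)=v(a)+O(\Omega)$. Moreover $|g(a)|\le L$, and the vector $g(a)+|g(a)|v(a)$ has norm at most $B\Omega$. Therefore
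$$
|g(y)+\gamma(y)v(y)|\le C\eta.\tag{10}
$$
If in addition $\gamma(y)>0$, then $|g(a)|>8L^2B\Omega$. So $a\in\Sigma_*$ and $|v(a)-\nu(a)|\le1/(8L^2)$. Lemma 1 gives $\nabla H(a)\nu(a)\ge1/(2L)$. Hence, whenever $|y'-y|\le2Bq_0$,
$$
\nabla H(y')v(y)\ge\frac1{2L}-\frac1{8L}-C\eta\ge\frac1{4L}.\tag{11}
$$

*Step 2: the shift.* Along the given solution $y(t)$, consider the scalar inclusion
$$
\dot q\in\gamma(y)\big[\operatorname{Sgn}H\big(y-qv(y)\big)-\lambda\big],\qquad q(0)=0.
$$
Its right-hand side has nonempty compact convex values. It is measurable in $t$, upper semicontinuous in $q$, and bounded on bounded time intervals. Such an inclusion has a solution on $[0,\infty)$ (Deimling, 1992, §5). Put $z=y-qv(y)$. Then $\dot q=\gamma(y)(\sigma'-\lambda)$ for a measurable $\sigma'\in\operatorname{Sgn}H(z)$.

We claim that $|q|\le q_0$. First note that
$$
\sigma'=\lambda\quad\text{if }|q|\le2q_0\text{ and }|H(y)|>R\varepsilon,\tag{12}
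$$
since then $|H(z)-H(y)|\le10L^2B\varepsilon$. Now suppose $q_0\le q\le2q_0$.

- If $\gamma(y)=0$ or $|H(y)|>R\varepsilon$, then $\dot q=0$.
- If $H(y)>\varepsilon$, then $\lambda=1$ and $\dot q\le0$.
- Otherwise (11) gives $H(z)\le\varepsilon-q/(4L)<0$. So $\sigma'=-1$ and $\dot q\le0$.

By symmetry, $\dot q\ge0$ when $-2q_0\le q\le-q_0$. This proves the claim.

*Step 3: contraction.* Differentiating $z$ gives $\dot z=F(z,\sigma')+\tilde u$, where
$$
\tilde u-u=F(y,\sigma')-F(z,\sigma')+(\lambda-\sigma')\big[g(y)+\gamma(y)v(y)\big]-q\,\frac{d}{dt}v(y).\tag{13}
$$
By (10), (12) and Lemma 5, $|\tilde u-u|\le C\eta+C\Omega|\dot y|$.

Let $e_T=\max_{[0,T]}|y-x|$. Since $z(0)=x(0)$, estimates (5) and (7) yield
$$
e_T\le Bq_0+C\eta+C\Omega\,(M+1+e_T).
$$
For small $\varepsilon$ we have $C\Omega\le1/2$, so the term containing $e_T$ can be absorbed on the left. If $\Omega=0$, the speed does not enter the estimate. ∎

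The lower bound comes from inputs that move the state back and forth between two points of $\Sigma$.

**Lemma 6.** *Let $a,b\in\Sigma_*$ satisfy $d=|a-b|\le r_0$ and $V=|\nu(a)-\nu(b)|>0$. Put $m=\min\{|g(a)|,|g(b)|\}$ and*
$$
\omega(e)=\max_{|\delta|\le e}|\nabla H(a+\delta)-\nabla H(b+\delta)|_*\le Ld.
$$
*There are constants $\kappa_0,C>0$, independent of $a$ and $b$, such that for all $\varepsilon>0$ and $1\le M\le\infty$,*
$$
E(\varepsilon,M)\le e\le\kappa_0mV\quad\Longrightarrow\quad\varepsilon\le Ce\Big(\frac d{MV}+\omega(e)\Big).\tag{14}
$$

**Proof.** It suffices to treat finite $M$. Let $\tau=C_1d/M$, where $C_1$ bounds the speed of the curve in Lemma 3. Let $x(t)\in\Sigma$ be the $4\tau$-periodic motion that rests at $a$, travels to $b$ along that curve, rests at $b$ and returns, each phase lasting $\tau$. Then $|\dot x|\le M$.

Let $y$ solve
$$
\dot y=\dot x+F(y,\lambda)-F(x,\sigma),\qquad y(0)=a,\qquad\lambda=\varphi(H(y)/\varepsilon),
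$$
with $\sigma=-1$ during the rests at $a$, $\sigma=1$ during the rests at $b$, and $\sigma=\lambda$ in transit. The right-hand side is locally Lipschitz in $y$ and has linear growth, so $y$ exists for all $t\ge0$. Define the input $u(t)=\dot x(t)-F(x(t),\sigma(t))$. Then $x$ solves (3) and $y$ solves (6). Hence $\delta=y-x$ satisfies $|\delta|\le e$ and
$$
|\dot\delta-(\lambda-\sigma)g(x)|\le Le.\tag{15}
$$

In the $k$-th period define the nonnegative numbers
$$
\alpha_k=|g(a)|\int_{\text{rest at }a}(1+\lambda)\,dt,\qquad\beta_k=|g(b)|\int_{\text{rest at }b}(1-\lambda)\,dt.
$$
Integrating (15) over $N\ge1/(\tau L)$ periods gives
$$
\Big|\nu(a)\sum_k\alpha_k-\nu(b)\sum_k\beta_k\Big|\le e+4N\tau Le\le5N\tau Le.
$$
By (1), the left-hand side is at least $\frac V4\sum_k(\alpha_k+\beta_k)$. So in some period
$$
\alpha_k+\beta_k\le20\tau Le/V.\tag{16}
$$

Let $\varphi_0=\min\{1+\varphi(-\frac12),\,1-\varphi(\frac12)\}>0$ and $\kappa_0=\varphi_0/(40L)$. Then (16) gives $\alpha_k,\beta_k<\varphi_0m\tau$. In this period there is therefore a time $t_1$ in the rest at $a$ with $H(y(t_1))<-\varepsilon/2$, and a time $t_2$ in the rest at $b$ with $H(y(t_2))>\varepsilon/2$.

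Write $\delta_i=\delta(t_i)$. By (15), (16) and $V\le2$,
$$
|\delta_2-\delta_1|\le3\tau Le+\alpha_k+\beta_k\le26\tau Le/V.
$$
Since $H(a)=H(b)=0$, we also have $|H(b+\delta_1)-H(a+\delta_1)|\le e\,\omega(e)$. Thus
$$
\varepsilon<H(b+\delta_2)-H(a+\delta_1)\le26\tau L^2e/V+e\,\omega(e),
$$
which is (14). ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. For all small $\varepsilon$ and all $1\le M<\infty$,*
$$
\kappa\,[\varepsilon+\Omega(\varepsilon)]\le E(\varepsilon,M)\le CM\,[\varepsilon+\Omega(\varepsilon)].
$$
*In particular, for fixed $M$, $E(\varepsilon,M)=O(\varepsilon)$ if $\nu$ is Lipschitz on $\Sigma_*$, and $E(\varepsilon,M)/\varepsilon\to\infty$ otherwise.*

**Proof.** The upper bound is Theorem 1. For the lower bound it suffices to consider $e=E(\varepsilon,1)$.

Fix $a\in\Sigma_*$ and take $x\equiv a$, $\sigma=-1$ and $u=-f^-(a)$. If $e<\varepsilon/(2L)$, then $|H(y)|<\varepsilon/2$ and $1+\lambda\ge\varphi_0$ at all times. Since $\delta$ is bounded, (15) then forces $\varphi_0|g(a)|\le Le$, which is impossible for small $\varepsilon$. Hence $e\ge\varepsilon/(2L)$.

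Pairs with $d>r_0$ contribute at most $2\varepsilon/r_0$ to (8). For the other pairs with $V>0$ we have $\omega(e)\le2Ld/V$, so Lemma 6 gives $e\ge\kappa V\min\{m,\varepsilon/d\}$. Taking the supremum proves the lower bound.

Finally, by (8), $\Omega(\varepsilon)/\varepsilon$ increases to the Lipschitz constant of $\nu$, finite or not, as $\varepsilon$ decreases to zero. ∎

If $|g|$ is bounded away from zero on $\Sigma$, then $\nu$ is Lipschitz. At bounded speed, first order can therefore be lost only where the jump becomes small. This suggests narrowing the layer there. A related idea in sliding mode control is to tune the thickness of the layer to the switching gain (Slotine and Li, 1991, Ch. 7).

**Proposition 1.** *Let $\vartheta=\min\{1,|g|\}$. Suppose that, in Theorem 1, $\lambda=\operatorname{sgn}H(y)$ whenever $|H(y)|>\varepsilon\vartheta(y)$. Then $|y(t)-x(t)|\le C(1+M)\varepsilon$ for all $t\ge0$.*

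This applies to (6) with $H/\varepsilon$ replaced by $H/(\varepsilon\vartheta)$. Where $\vartheta=0$ the value of $\varphi$ is irrelevant.

**Proof.** Repeat Steps 2 and 3 of the proof of Theorem 1 with $v=-g/\max\{1,|g|\}$. Take $\gamma=\max\{1,|g|\}$ where $g\ne0$, and $\gamma=0$ elsewhere. Then $|v|=\vartheta$, $\operatorname{Lip}v\le2L$ and $g+\gamma v=0$. Once $|q|\le q_0$ is known, (13) gives $|\tilde u-u|\le C\varepsilon(1+|\dot y|)$, and the result follows as before.

To bound $q$ from above, it suffices to show that $H(z)<0$ when $q_0\le q\le2q_0$, $\vartheta=\vartheta(y)>0$ and $H(y)\le\varepsilon\vartheta$. This is clear if $H(y)<-2Lq_0\vartheta$. Otherwise there is $a\in\Sigma$ with $|y-a|\le C\varepsilon\vartheta$. Then $|g(a)-g(y)|\le C\varepsilon|g(y)|$, so $a\in\Sigma_*$ and $|v(y)/\vartheta-\nu(a)|\le C\varepsilon$. As in (11), it follows that $H(z)\le\varepsilon\vartheta-q\vartheta/(4L)<0$. The bound from below is symmetric. ∎

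## 4 Application to specific norms and systems

### 4.1 The order guaranteed by a norm

We first identify the norms in which contraction implies first-order accuracy.

**Theorem 3.** *For a given norm, the following are equivalent.*

1. *Every system satisfying Assumptions 1 and 2 in this norm has $E(\varepsilon,1)=O(\varepsilon)$.*
2. *There is a constant $C$ such that any two admissible pairs satisfy $|\nu-\nu'|\le C|\ell-\ell'|_*$.*

*Both hold for $2$-smooth norms, in particular for weighted $\ell_p$-norms with $2\le p<\infty$.*

In the constructions below we specify $H$ and a bounded Lipschitz $C^1$ field $g$ with $\mu(g\nabla H)=0$ on $\Sigma$. Unless stated otherwise, the modes are
$$
f^\pm(x)=-\Lambda x\pm g(x),\qquad\Lambda=1+\operatorname{Lip}g,\tag{17}
$$
so that Assumption 2 holds with $c=1$.

**Proof.** Statement 2 makes $\nu$ Lipschitz on $\Sigma_*$, so it implies statement 1 by Theorem 2. Lemma 2 gives statement 2 for $2$-smooth norms.

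Suppose that statement 2 fails. Then there are admissible pairs with
$$
V_k=|\nu_k-\nu_k'|>k|\ell_k-\ell_k'|_*.
$$
Along a subsequence, $\ell_k$ and $\ell_k'$ have a common limit. In suitable linear coordinates $(\zeta,x_n)\in\mathbb R^{n-1}\times\mathbb R$ they are positive multiples of $[-s_k\ \ 1]$ and $[-s_k'\ \ 1]$, where $s_k,s_k'\to0$.

Choose positive numbers $d_k\ge|s_k-s_k'|_2$ with $V_k/d_k\to\infty$. Passing to a further subsequence, we may assume $|s_k|_2,d_k\le4^{-k}/8$. Put $a_k=4^{-k}e_1$ and $b_k=a_k+d_ke_1$ in $\mathbb R^{n-1}$. Let $\chi$ be smooth, equal to $1$ for $|\zeta|_2\le1/4$ and to $0$ for $|\zeta|_2\ge1/2$. Define $H=x_n-\psi(\zeta)$, where
$$
\psi(\zeta)=\sum_k\Big[\chi\big(4^k(\zeta-a_k)\big)\,s_k(\zeta-a_k)+\chi\Big(\frac{\zeta-b_k}{d_k}\Big)(s_k'-s_k)(\zeta-b_k)\Big].
$$
The summands have disjoint supports and uniformly bounded second derivatives. So $\nabla\psi$ is bounded and Lipschitz. It equals $s_k$ near $a_k$ and $s_k'$ near $b_k$.

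Choose nonnegative smooth functions $\chi_k,\chi_k'$ with disjoint supports in these neighbourhoods, positive at $a_k$ and $b_k$ respectively, and with summable $C^2$ norms. Let $g=-\sum_k[\chi_k(\zeta)\nu_k+\chi_k'(\zeta)\nu_k']$. System (17) satisfies both assumptions. The points of $\Sigma$ above $a_k$ and $b_k$ are at distance $O(d_k)$, and their jump directions differ by $V_k$. Hence $\nu$ is not Lipschitz, and statement 1 fails by Theorem 2. ∎

In any norm, (9) guarantees order $1/2$. One more derivative of the jump gives a better exponent.

**Theorem 4.** *Let Assumptions 1 and 2 hold in a $p$-smooth norm, $1\le p\le2$, and let $\partial g/\partial x$ be Lipschitz. Then, for small $\varepsilon$ and $1\le M<\infty$,*
$$
E(\varepsilon,M)\le CM\,\varepsilon^{2/(4-p)}.
$$
*In particular $E(\varepsilon,M)\le CM\varepsilon^{2/3}$ whatever the norm.*

**Proof.** Put $r=\varepsilon^{1/(4-p)}$, so that $\varepsilon r^{p-2}=r^2$. Take distinct $a,b\in\Sigma_*$ with $m=|g(a)|\le|g(b)|$, and let $d=|a-b|$ and $V=|\nu(a)-\nu(b)|$. By Theorem 2 it suffices to prove
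$$
V\min\{m,\varepsilon/d\}\le Cr^2.\tag{18}
$$
Lemma 2 shows that $\nu$ is $(p-1)$-Hölder on $\Sigma_*$. If $d\ge r$, it follows that $V\varepsilon/d\le C\varepsilon d^{p-2}\le Cr^2$.

Let $d<r$, and put $G=g\circ\xi$, with $\xi$ the curve of Lemma 3. Then $G'$ is Lipschitz. By Lemma 1 and the Lipschitz continuity of $\ell$, for small $\varepsilon$ the function $h=-\ell(a)G$ satisfies
$$
|G(s)|/4\le h(s)\le|G(s)|,\qquad|s|\le r.
$$
We use the nonnegativity of $h$ as in the inequality of Glaeser (1963):
$$
h(r)\le h(r)+h(-r)\le2h(0)+Cr^2.
$$
Thus $|G(r)|\le C(m+r^2)$.

Now let $W=P_aG$. Since $P_a\nu(a)=0$, we have $W(0)=0$, and the Hölder bound gives $|W(r)|\le C(m+r^2)r^{p-1}$. By Taylor's formula, $|W(d)-\frac drW(r)|\le Cr^2$. On the other hand $\ell(a)\nu(b)>0$, so (1) gives $|W(d)|\ge mV/2$. Combining these estimates,
$$
V\le C\big(d\,r^{p-2}+r^2/m\big),
$$
which implies (18). ∎

For $p=2$ the exponent is sharp by Theorem 2. The next two examples show that it is sharp for all other $p$.

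**Example 1.** Let $n\ge3$, and suppose that the norm has admissible pairs $(\nu_1,\ell)$ and $(\nu_2,\ell)$ with $\nu_1\ne\nu_2$. For the $\ell_1$-norm one can take $\ell=e_n^T$, $\nu_1=e_n$ and $\nu_2=(e_1+e_n)/2$. For the $\ell_\infty$-norm one can take $\ell=(e_1+e_2)^T/2$, $\nu_1=e_1$ and $\nu_2=e_2$.

In linear coordinates with $\ell x=x_n$, consider (17) with
$$
H(x)=x_n,\qquad g(x)=-(\sin^2x_1)\,\nu_1-(\sin^2x_2)\,\nu_2.
$$
Subadditivity gives $\mu(g\nabla H)=0$. The points $a=re_1$ and $b=re_2$ show that $\Omega(\varepsilon)\ge\kappa\min\{r^2,\varepsilon/r\}$ for small $r$. Taking $r=\varepsilon^{1/3}$, we conclude that this real-analytic system has $E(\varepsilon,1)\asymp\varepsilon^{2/3}$.

**Example 2.** In the planar $\ell_p$-norm, $1<p\le2$, we have for every real $s$
$$
\mu\left(\begin{bmatrix}|s|^{p-1}\operatorname{sgn}s\\-1\end{bmatrix}\begin{bmatrix}-s&1\end{bmatrix}\right)=0.\tag{19}
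$$
Indeed, the trace of this matrix is negative, and $J([1\ \ s]^T)$ annihilates the column vector, so the projection in Lemma 1 has norm one.

Let $p<2$ and $\theta=2/(3-p)\in(1,2)$. Put $s(t)=t^\theta(2+\sin t^{1-\theta})$ on $(0,1]$, and extend $s$ continuously by constants. Consider (17) with
$$
H(x)=x_2-\int_0^{x_1}s(t)\,dt,\qquad g(x)=\chi(x_1)\max\{x_1,0\}^2\begin{bmatrix}s(x_1)^{p-1}\\-1\end{bmatrix},
$$
where $\chi\ge0$ is smooth, equal to $1$ for $x_1\le1/4$ and to $0$ for $x_1\ge1/2$.

On $(0,1)$ we have $s\asymp t^\theta$, $|s'|\le C$ and $|s''|\le Ct^{-\theta}$. Hence $(s^{p-1})'=O(t^{-1})$ and $(s^{p-1})''=O(t^{\theta(p-3)})=O(t^{-2})$. So $\nabla H$ and $\partial g/\partial x$ are Lipschitz, and by (19) Theorem 4 applies.

Let $a_k,b_k\in\Sigma$ have abscissas $t_k,t_k'$ given by $t_k^{1-\theta}=2\pi k$ and $(t_k')^{1-\theta}=2\pi k+\pi/2$. With $r_k=t_k^\theta$ we have $s(t_k)=2r_k$ and $s(t_k')=(3+o(1))r_k$. Therefore
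$$
|a_k-b_k|\asymp r_k,\qquad|\nu(a_k)-\nu(b_k)|\asymp r_k^{p-1},\qquad|g(a_k)|\asymp|g(b_k)|\asymp r_k^{3-p}.
$$
Since $r_{k+1}/r_k\to1$, for every small $\varepsilon$ we can choose $k$ with $r_k^{4-p}\asymp\varepsilon$. Then $\Omega(\varepsilon)\ge\kappa r_k^2$, and so $E(\varepsilon,1)\asymp\varepsilon^{2/(4-p)}$.

**Example 3.** The order $2/3$ also occurs with no input. Assume $\varphi(0)=0$, and take the $\ell_1$-norm on $\mathbb R^4$ with $H=x_2$. Let $\chi\ge0$ be smooth, supported in $(1/2,2)$ and equal to $1$ on $[3/4,3/2]$. On each strip $r/2<x_4<2r$, where $r=4^{-k}$ and $k\ge1$, put
$$
s=\cos(x_3/r),\qquad g=-r^2\chi(x_4/r)\,[s\ \ 1\ \ 0\ \ 0]^T.
$$
Put $s=0$ and $g=0$ elsewhere. Both $g$ and $sg$ have bounded Lipschitz derivatives. Hence $f^\pm=-\Lambda x+(\pm1-s)g$ satisfy the hypotheses of Theorem 4 for large $\Lambda$.

Start from $[0\ \ 0\ \ 1\ \ 3r/2]^T$ with $u=0$, and let $T=(\ln2)/\Lambda$. On $[0,T]$ we have $\chi=1$ and $s=\cos(e^{-\Lambda t}/r)$. The Filippov solution has $x_1=x_2=0$, with $\sigma=s$. The regularized solution satisfies
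$$
\dot y_1=-\Lambda y_1+r^2(s^2-\lambda s),\qquad\dot y_2=-\Lambda y_2-r^2(\lambda-s).
$$
Integration by parts gives $S(t):=r^2\int_0^ts=O(r^3)$ and $\int_0^Ts^2=T/2+O(r)$. The derivative of $y_2-S$ has the sign of $-y_2$, so $|y_2|\le2\max|S|\le Cr^3$.

Thus $|\lambda|\le1/8$ whenever $r^3\le\kappa\varepsilon$, with $\kappa$ small. For the largest such $r=4^{-k}$, and small $\varepsilon$, variation of constants gives
$$
|y(T)-x(T)|\ge y_1(T)\ge r^2\big(T/8-O(r)\big)\asymp\varepsilon^{2/3}.
$$

### 4.2 Solutions of unbounded speed

We now allow arbitrarily fast motions, such as those produced by high-frequency dither. The first part of the next theorem is the classical argument for Yosida approximations (Kato, 1967; Brezis, 1973) in the present setting. The second part shows a gap between the orders $1$ and $1/2$. The exponent $1/2$ is also familiar from vector hysteresis operators (Krejčí, 1996).

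**Theorem 5.** *Let Assumptions 1 and 2 hold and let $\varepsilon$ be small.*

1. *If the norm is $p$-smooth with $p>1$, then $E(\varepsilon,\infty)\le C\varepsilon^{1-1/p}$.*
2. *Let $\Sigma$ be connected and $g\ne0$ on $\Sigma$. If $\nu$ is constant, then $E(\varepsilon,\infty)\asymp\varepsilon$. Otherwise $E(\varepsilon,\infty)\ge\kappa\sqrt\varepsilon$, and if in addition $H$ is affine, then $E(\varepsilon,\infty)\ge\kappa$.*

**Proof.** For the first part, let $y'=y$ if $|H(y)|>\varepsilon$, and otherwise choose $y'\in\Sigma$ with $|y'-y|\le2L\varepsilon$. In both cases $\lambda\in\operatorname{Sgn}H(y')$. Put $\delta=y-x$. If $2L\varepsilon<|\delta|\le1$, we apply (4) to $x$ and $y'$, and use (2) and (7), to obtain
$$
\frac d{dt}|\delta|=J(\delta)\dot\delta\le-c|\delta|+C\varepsilon+C(\varepsilon/|\delta|)^{p-1}.
$$
The right-hand side is negative once $|\delta|$ exceeds a large multiple of $\varepsilon^{1-1/p}$. Since $\delta(0)=0$, the bound follows.

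For the second part, a constant $\nu$ gives $\Omega=0$, and Theorems 1 and 2 apply. Otherwise, join two points with different values of $\nu$ by a path of finite length in $\Sigma$. On this path $|g|$ is bounded away from zero. Divide it into $N$ arcs of equal length. The endpoints of some arc satisfy $V\ge\kappa/N$ and $d\le C/N$. For large $N$, Lemma 6 with $M=\infty$ gives
$$
E(\varepsilon,\infty)\ge\kappa\min\{1/N,\ \varepsilon N\},
$$
and we take $N=\lceil\varepsilon^{-1/2}\rceil$.

If $H$ is affine, then $\omega=0$ and the conclusion of (14) is false for $M=\infty$. Hence $E(\varepsilon,\infty)>\kappa_0mV$ for one fixed pair of points and all $\varepsilon$. ∎

**Example 4.** Consider the planar modes
$$
f^\pm(x)=-2x\pm\begin{bmatrix}\sin x_1\\-1\end{bmatrix}.
$$
With $H=x_2$, Assumptions 1 and 2 hold in the $\ell_1$-norm. The jump is bounded away from zero, so the error is of first order for each finite $M$. Nevertheless, by Theorem 5, $E(\varepsilon,\infty)$ does not tend to zero.

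For $1<p\le2$, take instead $H=x_2-\int_0^{x_1}s$, where $s(t)=|\sin t|^{1/(p-1)}\operatorname{sgn}(\sin t)$. By (19), the assumptions hold in the $\ell_p$-norm. Let $a=0$, and let $b\in\Sigma$ have abscissa $r=\varepsilon^{1-1/p}$. Then $m\asymp1$, $V\asymp r$, and $\omega(e)\le Cr^{1/(p-1)}$ for $e\le r$. If $E(\varepsilon,\infty)\le\kappa r$ with $\kappa$ small enough, (14) gives $\varepsilon\le C\kappa\varepsilon$, a contradiction. Thus $E(\varepsilon,\infty)\asymp\varepsilon^{1-1/p}$, and the first part of Theorem 5 is sharp.

### 4.3 Piecewise affine and relay feedback systems

No accuracy is lost for globally contracting piecewise affine systems.

**Proposition 2.** *Let $f^\pm$ be affine and $H(x)=h^Tx$ with $h\neq0$. Suppose that Assumption 2 holds in some norm and that $g$ is not identically zero on $\Sigma$. Then $E(\varepsilon,\infty)\asymp\varepsilon$ for small $\varepsilon$.*

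**Proof.** Lemma 1 gives $-h^Tg\ge\frac12|h^T|_*|g|$ on the hyperplane $\Sigma$. A nonnegative affine function on a hyperplane is constant, so $g$ is bounded on $\Sigma$, and hence constant there. Thus Assumption 1 holds and $\nu$ is constant. The result follows from Theorem 5. ∎

This includes the relay feedback system $\dot x=Ax-b\operatorname{sgn}(h^Tx)+u$ with $b\neq0$, $\mu(A)<0$ and $\mu(-bh^T)=0$.

## 5 Conclusions

For uniformly regular, contracting bimodal Filippov systems, we determined the worst-case regularization error at bounded speed up to constant factors. It is governed by how fast the direction of the jump turns, weighted by the size of the jump. Euclidean contraction ties this direction to the normal of the switching manifold and so guarantees first order. In the $\ell_1$- and $\ell_\infty$-norms the order can drop to $2/3$, even for analytic systems, and with $C^{1,1}$ data it drops no further. A layer that narrows with the jump removes this loss.

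Apart from Example 3, the lower bounds use inputs acting on all state equations. The exact error for a prescribed input matrix, and for intersecting switching manifolds, is not settled here.
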